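# MIN–MAX BIAS ROBUST ESTIMATES OF SCALE AND SCATTER WITH UNKNOWN LOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two min-max bias theorems are proved for ε-contaminated distributions, with no restriction on the class of estimates. The first concerns univariate scale when the logarithm of the absolute nominal error has a strictly log-concave density. The variables are either positive, or symmetric and unimodal about an unknown location. All attainable pairs of maximal bias curves are characterized, and a single Fisher consistent estimate is shown to minimize the ratio of maximal to minimal scale for every $\varepsilon<1/2$ at once. The second concerns the covariance matrix of a normal distribution with unknown mean. If $\varepsilon\le 1/20$, or if $\varepsilon_1\le\varepsilon<1/2$ for an absolute constant $\varepsilon_1$, the min-max bias in every dimension equals that of a univariate normal scale with known location. For intermediate $\varepsilon$ only bounds are obtained.

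## 1. INTRODUCTION

For a symmetric unimodal location model, Huber (1964) found that the median has the least maximum bias of all translation equivariant estimates. The competing estimates need have no special form, and the same estimate is optimal for every contamination fraction.

The corresponding theory for scale is due to Martin and Zamar (1986, 1989). For positive variables and fixed $\varepsilon$, they showed that a scaled quantile is min-max among M-estimates. For normal data with unknown location they obtained a similar result, with numerical verification for values of $\varepsilon$ up to $.35$. Martin and Zamar (1993) later showed that the Shorth is approximately min-max among M-estimates with general location. Optimality of quantiles for asymmetric location models and fixed $\varepsilon$ was studied by Rychlik and Zieliński (1987). In all of this work the optimal estimate changes with $\varepsilon$.

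Less is known about scatter matrices. Adrover (1998) proved that Tyler's estimate is min-max among M-estimates when location is known. Minimum distance estimates come within a dimension-free factor of the two-point lower bound (Donoho and Liu, 1988; He and Simpson, 1993). Chen, Gao and Ren (2018) and Diakonikolas et al. (2018) attain the optimal order $\varepsilon$, up to constants. Adrover and Ruiz (2025) compute the maximal bias of the deepest scatter matrix for known location, and comment on the difficulty of allowing for an estimated location. We know of no exact min-max result over all estimates of a covariance matrix with unknown mean.

This paper gives such a result, and also a scale estimate with both of the above properties of the median. An *estimate* here is an arbitrary functional of the underlying distribution, and bias means asymptotic bias.

Section 2 treats univariate scale. Under a monotone likelihood ratio condition, Theorem 2.1 describes all attainable bias curves. Theorem 2.2 gives one estimate which is optimal for all $\varepsilon<1/2$. Section 3 specializes to the normal distribution.

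Section 4 contains the main result, Theorem 4.1. It gives the exact min-max bias for a normal covariance matrix with unknown mean, in every dimension, when $\varepsilon\le1/20$ or $\varepsilon_1\le\varepsilon<1/2$. The constant $\varepsilon_1$ is not explicit, and we have not settled the range in between. The main tool is an extension of Fernique's (1970) rotation argument to normal densities with unequal means.

Section 5 gives a sample version of the scatter estimate. Three auxiliary lemmas are proved in Section 6.

## 2. THE SCALE PROBLEM FOR ARBITRARY ESTIMATES

### 2.1 Minimal and Maximal Scale

Let $X$ have distribution $F_0$, and let $F_{\mu,\sigma}$ be the distribution of $\mu+\sigma X$. We treat two models together.

(P) All distributions are on $[0,\infty)$, and $\mu=0$.

(S) $F_0$ has a symmetric unimodal density, and $\mu$ is unknown.

In both models we assume

(A) The distribution function $Q$ of $\log|X|$ has a positive, strictly log-concave density $q$.

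This is the strict form of the monotone likelihood ratio condition in Lemma 2.3 of Martin and Zamar (1986). It holds for the exponential and normal distributions.

Put $\mathbf F_\varepsilon(\mu,\sigma)=\{(1-\varepsilon)F_{\mu,\sigma}+\varepsilon H\}$, where $H$ is arbitrary and $0\le\varepsilon<1/2$. For a positive estimate $s$, let $s^+(\varepsilon)$ and $s^-(\varepsilon)$ be the supremum and infimum of $s(F)/\sigma$ over all $\mu$, $\sigma$ and $F\in\mathbf F_\varepsilon(\mu,\sigma)$.

For $0<a<1$ set

$$U(\varepsilon,a)=Q^{-1}\Big(\frac{a}{1-\varepsilon}\Big),\qquad V(\varepsilon,a)=-Q^{-1}\Big(1-\frac{1-a}{1-\varepsilon}\Big),$$

with $U=+\infty$ for $a\ge1-\varepsilon$ and $V=+\infty$ for $a\le\varepsilon$. Define

$$D(\varepsilon,\varepsilon')=\inf_a\,\{U(\varepsilon,a)+V(\varepsilon',a)\}. \tag{2.1}$$

This function is finite, nonnegative and nondecreasing in each argument.

In model (P), let $\ell_F(a)$ be the logarithm of the lower $a$-quantile of $F$. In model (S), let it be the logarithm of the half-length of a shortest closed interval with mass at least $a$. Under $F_{\mu,\sigma}$ in model (S), an interval of given length has most mass when centered at $\mu$. In both models we therefore have the bounds of Martin and Zamar (1986, 1993):

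$$-V(\varepsilon,a)\le \ell_F(a)-\log\sigma\le U(\varepsilon,a),\qquad F\in\mathbf F_\varepsilon(\mu,\sigma). \tag{2.2}$$

### 2.2 Attainable Bias Curves

The first lemma is Huber's two-point argument, with two contamination fractions.

***Lemma 2.1:*** Under (A), every estimate satisfies $s^+(\varepsilon)\ge e^{D(\varepsilon,\varepsilon')}s^-(\varepsilon')$.

*Proof:* Write $D=D(\varepsilon,\varepsilon')$. The ratio $q(y-D)/q(y)$ is nondecreasing, so

$$\int\max\{(1-\varepsilon)q(y),(1-\varepsilon')q(y-D)\}\,dy=\sup_y\,\{(1-\varepsilon)Q(y)+(1-\varepsilon')[1-Q(y-D)]\}.$$

Given $y$, put $a=(1-\varepsilon)Q(y)$. Then $y=U(\varepsilon,a)$, and (2.1) gives $y-D\ge-V(\varepsilon',a)$. The second term in the supremum is thus at most $1-a$, and the integral is at most one. Hence some $F$ belongs to both $\mathbf F_\varepsilon(0,1)$ and $\mathbf F_{\varepsilon'}(0,e^D)$. For this $F$ we have $e^Ds^-(\varepsilon')\le s(F)\le s^+(\varepsilon)$. □

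***Theorem 2.1:*** Assume (A), in model (P) or (S). Let $B^+$ and $B^-$ be real functions on $[0,1/2)$. An estimate with $\log s^+\le B^+$ and $-\log s^-\le B^-$ exists if and only if

$$B^+(\varepsilon)+B^-(\varepsilon')\ge D(\varepsilon,\varepsilon')\qquad\text{for all }\varepsilon,\varepsilon'. \tag{2.3}$$

In that case one may use the equivariant estimate

$$\log s(F)=\inf_{0\le\varepsilon<1/2}\ \sup_{0<a<1-\varepsilon}\{\ell_F(a)-U(\varepsilon,a)+B^+(\varepsilon)\}. \tag{2.4}$$

*Proof:* Necessity is Lemma 2.1. For sufficiency, let $F\in\mathbf F_{\varepsilon'}(\mu,1)$. Taking $\varepsilon=\varepsilon'$ in (2.4) and using (2.2) gives $\log s(F)\le B^+(\varepsilon')$. By the other half of (2.2), each supremum in (2.4) is at least $B^+(\varepsilon)-D(\varepsilon,\varepsilon')\ge-B^-(\varepsilon')$. □

### 2.3 One Estimate for All Contamination Fractions

For $\varepsilon>0$, let $[y_-(\varepsilon),y_+(\varepsilon)]$ be the shortest interval of $Q$-mass $\varepsilon/(1-\varepsilon)$. Its length is $D(\varepsilon,\varepsilon)$, and it shrinks to the mode of $q$ as $\varepsilon\to0$. Put

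$$B_*^+(\varepsilon)=\int_0^\varepsilon\frac{Q(y_+(x))}{(1-x)\,q(y_+(x))}\,dx,\qquad B_*^-(\varepsilon)=\int_0^\varepsilon\frac{1-Q(y_-(x))}{(1-x)\,q(y_-(x))}\,dx .$$

Let $s_*$ be the estimate (2.4) with $B^+=B^+_*$.

***Theorem 2.2:*** Assume (A), in model (P) or (S).

(i) The estimate $s_*$ is Fisher consistent, with $\log s_*^+=B_*^+$ and $-\log s_*^-=B_*^-$. For every $\varepsilon<1/2$ it attains the least possible value $D(\varepsilon,\varepsilon)$ of $\log(s^+/s^-)$.

(ii) If an estimate attains this value throughout an open interval of $\varepsilon$, then on that interval its minimal and maximal scales are those of a constant multiple of $s_*$.

*Proof:* Both $Q$ and $1-Q$ are log-concave. So $U$ is a convex function of $\log a-\log(1-\varepsilon)$, and $V$ is a convex function of $\log(1-a)-\log(1-\varepsilon)$. Thus $U$ has increasing differences in $(\varepsilon,a)$, and $V$ has decreasing differences. We claim that for $\varepsilon\le\eta$ and $\varepsilon'\le\eta'$,

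$$D(\varepsilon,\eta')+D(\eta,\varepsilon')\le D(\varepsilon,\varepsilon')+D(\eta,\eta'). \tag{2.5}$$

The argument is that of Topkis (1978). Take levels $a$ and $\tilde a$ giving finite values in (2.1) for the two terms on the right. On the left use $\max(a,\tilde a)$ and $\min(a,\tilde a)$, in that order. If $a\ge\tilde a$, the sum of the $U$ terms is unchanged and that of the $V$ terms does not increase. If $a<\tilde a$, the roles are reversed. This proves (2.5).

For $\varepsilon,\varepsilon'>0$ the objective in (2.1) tends to infinity at both ends of $(\varepsilon',1-\varepsilon)$. So the infimum is attained, and $D>0$. At a minimizer, $y=U$ solves $(1-\varepsilon)q(y)=(1-\varepsilon')q(y-D)$, which by (A) has at most one root. The minimizer is therefore unique. By the envelope theorem $D$ is continuously differentiable on $(0,1/2)^2$, with

$$\partial_1D(\varepsilon,\varepsilon)=(B_*^+)'(\varepsilon),\qquad \partial_2D(\varepsilon,\varepsilon)=(B_*^-)'(\varepsilon).$$

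In particular $D(\varepsilon,\varepsilon)=B_*^+(\varepsilon)+B_*^-(\varepsilon)$. For $0<\varepsilon\le\varepsilon'$, (2.5) gives

$$D(\varepsilon,\varepsilon')\le D(\varepsilon,\varepsilon)+\int_\varepsilon^{\varepsilon'}\partial_2D(x,x)\,dx=B_*^+(\varepsilon)+B_*^-(\varepsilon').$$

The case $\varepsilon\ge\varepsilon'>0$ is symmetric, and zero arguments are covered by the monotonicity of $D$. Thus (2.3) holds with equality on the diagonal. Theorem 2.1 and Lemma 2.1 give (i), with Fisher consistency as the case $\varepsilon=0$.

For (ii), write $B=\log s^+$. Lemma 2.1 and equality on the diagonal imply

$$D(\varepsilon,\varepsilon')-D(\varepsilon',\varepsilon')\le B(\varepsilon)-B(\varepsilon')\le D(\varepsilon,\varepsilon)-D(\varepsilon',\varepsilon).$$

Hence $B'=(B_*^+)'$ on the interval. □

***REMARK 2.1:*** At a given $\varepsilon$, any estimate is dominated in both $s^-$ and $s^+$ by a constant multiple of $s_*$. So for any loss which decreases in $s^-$ and increases in $s^+$, it suffices to rescale $s_*$. A suitably chosen $\ell_F(a)$ has this property for one value of $\varepsilon$, by (2.2). The new point is that $s_*$ has it for all $\varepsilon$.

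## 3. THE NORMAL DISTRIBUTION

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, with $\phi=\phi_1$, and let $Z\sim N(0,1)$. For $r>1$ put $\rho=\log r$. The densities $\phi$ and $\phi_r$ cross at $\pm T$. With $t=T/r$ we have

$$T^2=\frac{2\rho}{1-e^{-2\rho}},\qquad 1<T\le\sqrt r,\qquad t^2\ge1-\rho . \tag{3.1}$$

Since $\phi_\sigma(T)$ is unimodal in $\sigma$,

$$\phi_\sigma(T)\ge\phi(T)=\phi_r(T),\qquad 1\le\sigma\le r. \tag{3.2}$$

Set

$$\alpha=P(|Z|>t),\qquad\beta=P(|Z|\le T),\qquad m(r)=\int\max(\phi,\phi_r)=\alpha+\beta .$$

Then $m$ increases from 1 to 2, and $dm/d\rho=2T\phi(T)$ decreases from $2\phi(1)<1/2$ to 0. Define $r(\varepsilon)$ by

$$m(r(\varepsilon))=\frac1{1-\varepsilon}. \tag{3.3}$$

With $r=r(\varepsilon)$, the shortest interval of Section 2.3 is $[\log t,\log T]$. Hence $D(\varepsilon,\varepsilon)=\log r(\varepsilon)$.

In Table 1, the last two rows are obtained from Tables 2b and 4b of Martin and Zamar (1986).

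**Table 1.** Values of $\log(s^+/s^-)$ at the normal distribution

| $\varepsilon$ | .10 | .20 | .30 | .40 | .45 |
|---|---|---|---|---|---|
| $s_*$, location unknown | .231 | .529 | .951 | 1.683 | 2.427 |
| Median deviation, location known | .261 | .596 | 1.071 | 1.884 | 2.698 |
| Median deviation about the median | .270 | .646 | 1.220 | | |

The slopes of $B_*^+$ and $B_*^-$ are in the ratio $\beta:\alpha$. We have $\beta>\alpha$, because $P(|Z|\le t)>2t\phi(t)=2T\phi(T)>P(|Z|>T)$. By Theorem 2.2(ii), no estimate is min-max for the loss $\max\{-\log s^-,\log s^+\}$ throughout an interval of $\varepsilon$.

## 4. SCATTER MATRICES WITH NUISANCE LOCATION PARAMETER

### 4.1 The Min-Max Theorem

Now let $\mathbf F_\varepsilon(\mu,\Sigma)=\{(1-\varepsilon)N_p(\mu,\Sigma)+\varepsilon H\}$, with both $\mu$ and $\Sigma$ unknown. Inequalities between matrices refer to the positive semidefinite order. For a positive definite estimate $S$, let $s^-$ and $s^+$ be the best constants such that

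$$(s^-)^2\,\Sigma\le S(F)\le(s^+)^2\,\Sigma\qquad\text{for all }\mu,\ \Sigma\text{ and }F\in\mathbf F_\varepsilon(\mu,\Sigma).$$

Thus $s^-$ and $s^+$ bound the relative error in the standard deviation of every linear combination. In this section the estimate may depend on $\varepsilon$.

***Theorem 4.1:*** There is an absolute constant $\varepsilon_1<1/2$ with the following property. Let $p\ge1$, and suppose that

$$0<\varepsilon\le1/20\qquad\text{or}\qquad\varepsilon_1\le\varepsilon<1/2. \tag{4.1}$$

Then every estimate has $s^+/s^-\ge r(\varepsilon)$, and there is an affine equivariant, Fisher consistent estimate with $s^\pm=r(\varepsilon)^{\pm1/2}$. In particular,

$$\min_S\ \max\{-\log s^-,\log s^+\}=\tfrac12\log r(\varepsilon).$$

By rescaling, this solves the min-max problem for every monotone loss, as in Remark 2.1. The min-max logarithmic bias has slope $1/(4\phi(1))\approx1.03$ at $\varepsilon=0$. The slope found by Adrover and Ruiz (2025) for the deepest scatter matrix, with known location, is about $2.33$.

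For a finite family of normal densities $f_i$ with parameters $(\mu_i,\Sigma_i)$, call $f=\max_if_i$ the *envelope*, and put $M=\int f$. Linear maps and convolutions do not increase $M$. Theorem 4.1 rests on the following statement.

***Theorem 4.2:*** Under (4.1), if $M\le1/(1-\varepsilon)$, there is a matrix $S$ with $S\le\Sigma_i\le r(\varepsilon)^2S$ for all $i$.

*Proof of Theorem 4.1:* Write $r=r(\varepsilon)$. By (3.3), the neighborhoods of $N(0,I)$ and $N(0,\operatorname{diag}(r^2,1,\dots,1))$ intersect. This gives the lower bound.

Let $F$ belong to some neighborhood. Let $K(F)$ be the set of $\Sigma$ such that $F\in\mathbf F_\varepsilon(\mu,\Sigma)$ for some $\mu$. Any finitely many of the corresponding normal densities have $M\le1/(1-\varepsilon)$. By Theorem 4.2, the compact convex sets

$$\{S:\Sigma/r\le S\le r\Sigma\},\qquad\Sigma\in K(F),$$

have the finite intersection property, so their intersection is nonempty. Let $S(F)$ be its unique element of largest determinant. This estimate is affine equivariant and attains the bound.

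If $F$ is itself normal, redefine $S(F)$ to be its covariance matrix. To see that the bound is kept, let $\sigma_F$ and $\sigma$ be the standard deviations of a linear combination under $F$ and under $\Sigma\in K(F)$. Comparing the tails and the peaks of the two marginal densities gives

$$1\le\sigma_F/\sigma\le m(r)\le1+\tfrac12\log r\le\sqrt r.\qquad\square$$

***REMARK 4.1:*** One cannot reduce Theorem 4.2 to equal means by centering, since centering can increase $M$.

Take three unit vectors $n_i$ in the plane at angles of $120^\circ$. Let $f_i$ have mean $\delta n_i$, variance 1 along $n_i$, and variance $\kappa^2>1$ perpendicular to it. Then $f_i$ is largest where $|n_i'x-\delta/(1-\kappa^{-2})|$ is smallest. As $\delta\to0$, these regions differ from those for $\delta=0$ only within distance $O(\delta)$ of the origin, where the densities differ by $O(\delta^2)$. Hence, with independent standard normal $Z_1$ and $Z_2$,

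$$M=3P\big(|Z_1+\delta|\le\kappa|Z_2|/\sqrt3\big)+O(\delta^4),$$

which has a strict local maximum at $\delta=0$.

### 4.2 Tight Families

Suppose that $I\le\Sigma_i\le r^2I$ for all $i$. Let $W^+$ be the set of unit vectors $u$ with $u'\Sigma_iu=r^2$ for some $i$. Let $W^-$ be the set of unit vectors $v$ with $v'\Sigma_iv=1$ for some $i$.

Call the family *$r$-tight* if no symmetric matrix $G$ has $u'Gu>0$ on $W^+$ and $v'Gv\le0$ on $W^-$. This is a contact condition of the kind used by John (1948).

***Lemma 4.1:*** Let $r_1$ be the least number such that $S\le\Sigma_i\le r_1^2S$ for all $i$ and some $S$. For each $r\in(1,r_1]$ there is an $r$-tight family whose envelope has mass at most $M$.

We shall contradict tightness by taking $G$ to be the covariance matrix of the envelope, less a multiple of $I$. With $T$, $\alpha$ and $\beta$ determined by $r$ as in Section 3, put

$$J=\int(z^2-T^2)\max(\phi,\phi_r)\,dz=\int(z^2-T^2)_+\,\phi_r\,dz-\int(T^2-z^2)_+\,\phi\,dz.$$

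For a function $g$ on the line, write $\bar g(z)=\{g(z)+g(-z)\}/2$.

***Lemma 4.2:*** Suppose that $I\le\Sigma_i\le r^2I$ for all $i$ and that $M<m(r)$. For every $u\in W^+$ and every real $\theta$,

$$\int\{(u'x-\theta)^2-T^2\}f(x)\,dx>J .$$

*Proof:* Let $g$ be the marginal density of $z=u'x-\theta$ under $f$. It dominates a translate of $\phi_r$, and translation makes $|z|$ stochastically larger. Hence

$$\int_{|z|>T}g\ge\alpha,\qquad\int(z^2-T^2)_+\,g\ge\int(z^2-T^2)_+\,\phi_r .$$

In particular, $\int_{|z|\le T}g<\beta$.

On any line parallel to $u$, the function $e^{z^2/2}f_i$ is the exponential of a quadratic with leading coefficient $(1-u'\Sigma_i^{-1}u)/2\ge0$. It is therefore convex. Taking the maximum over $i$ and integrating over the lines shows that $g/\phi$ is convex. So $\bar g/\phi$ is nondecreasing in $|z|$. Chebyshev's association inequality on $[0,T]$ now gives

$$\int(T^2-z^2)_+\,g\le\frac1\beta\int_{|z|\le T}g\ \cdot\int(T^2-z^2)_+\,\phi<\int(T^2-z^2)_+\,\phi .$$

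Subtracting this from the earlier bound proves the lemma. □

### 4.3 A Rotation Inequality for Unequal Means

For directions in $W^-$ we need an upper bound on the second moment, and so we must control the tails of the envelope. The number of densities is arbitrary, so the bound must not depend on it.

***Lemma 4.3:*** Let $v$ be a unit vector, and suppose that $1\le v'\Sigma_iv\le r^2$ and $\mu_i'\Sigma_i^{-1}\mu_i\le b^2$ for all $i$. Let $g$ be the marginal density of $v'x$ under $f$. If $z_1^2+z_2^2=z^2+T^2$, then

$$\bar g(z_1)\,\bar g(z_2)\ge e^{-b^2/2}\,\phi_r(T)\,\bar g(z).$$

*Proof:* Write $f_i(x)=n_i(x)\exp(\gamma_i'x-b_i^2/2)$. Here $n_i$ is the $N(0,\Sigma_i)$ density, $\gamma_i=\Sigma_i^{-1}\mu_i$, and $b_i^2=\mu_i'\Sigma_i^{-1}\mu_i$. For $|\kappa|\le1$ and every $i$,

$$h_\kappa(x):=f(x)^{(1+\kappa)/2}f(-x)^{(1-\kappa)/2}\ge n_i(x)\exp(\kappa\gamma_i'x-b_i^2/2).$$

Choose $\kappa_1,\kappa_2$ with $\kappa_1^2+\kappa_2^2=1$ such that $z=\kappa_1z_1+\kappa_2z_2$ and $T=-\kappa_2z_1+\kappa_1z_2$. Make the orthogonal change of variables

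$$x=\kappa_1x_1+\kappa_2x_2,\qquad\tilde x=-\kappa_2x_1+\kappa_1x_2 .$$

Since $n_i(x_1)n_i(x_2)=n_i(x)n_i(\tilde x)$, we obtain

$$h_{\kappa_1}(x_1)\,h_{\kappa_2}(x_2)\ge e^{-b^2/2}f_i(x)\,n_i(\tilde x)\qquad\text{for every }i. \tag{4.2}$$

The change of variables maps $\{v'x_1=z_1,\ v'x_2=z_2\}$ isometrically onto $\{v'x=z,\ v'\tilde x=T\}$. Integrate (4.2) over this set, choosing $i=i(x)$ so that $f_i(x)=f(x)$. By (3.2), the integral of $n_i(\tilde x)$ over $\tilde x$ is at least $\phi_r(T)$. The right side thus contributes at least $e^{-b^2/2}\phi_r(T)g(z)$.

Write $g(\pm z_j)=\exp(E_j\pm O_j)$. By Hölder's inequality, the integral of $h_{\kappa_j}$ over $\{v'x_j=z_j\}$ is at most $\exp(E_j+\kappa_jO_j)$. Applying the same argument to the reflected densities $f_i(-x)$ as well, we find

$$e^{-b^2/2}\phi_r(T)\,g(\pm z)\le\exp\{E_1+E_2\pm(\kappa_1O_1+\kappa_2O_2)\}.$$

Average over the two signs. Since $\bar g(z_j)=e^{E_j}\cosh O_j$, it remains to note that

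$$\cosh(\kappa_1O_1+\kappa_2O_2)\le\cosh\sqrt{O_1^2+O_2^2}\le\cosh O_1\cosh O_2 .$$

The last step holds because $y\mapsto\cosh\sqrt y$ is convex, and $\cosh O_1\cosh O_2$ is the average of $\cosh(O_1\pm O_2)$. □

The next lemma converts this inequality into a moment bound. Let $w(\tau)=\phi_r(\sqrt{T^2+\tau})/\sqrt{T^2+\tau}$, $\tau>0$, be the density of $z^2-T^2$ under $\phi_r$.

***Lemma 4.4:*** Let $R$ be positive and measurable on $(0,\infty)$, with $R(\tau)\le Ce^{C\sqrt\tau}$ for some $C$, and suppose that $R(\tau_1+\tau_2)\le R(\tau_1)R(\tau_2)$. If $\int Rw\le\int w$, then $\int\tau Rw\le\int\tau w$.

*Proof:* Let $L(\lambda)=\int_0^\infty R(\tau)e^{-\lambda\tau}d\tau$. Since $\tau R(\tau)\le\int_0^\tau R(y)R(\tau-y)\,dy$, we have $-L'\le L^2$. Hence $\lambda-1/L(\lambda)$ is nondecreasing.

The function $\Delta=L-1/\lambda$ has the same sign as $\lambda-1/L$. So it changes sign at most once, from negative to positive. The function $E=L+1/\lambda$ is positive and decreasing. There is therefore a constant $c\ge0$ such that $\Delta E\le c\Delta$ on $[1/(2r^2),\infty)$.

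From $y^{-1/2}=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-\lambda y}d\lambda$ we obtain $w(\tau)=\int e^{-\lambda\tau}\nu(d\lambda)$, for a positive measure $\nu$ on this half-line. Consequently

$$\int\tau(R-1)w=\int(-L'-\lambda^{-2})\,d\nu\le\int\Delta E\,d\nu\le c\int\Delta\,d\nu=c\int(R-1)w\le0.\qquad\square$$

### 4.4 Small Contamination Fractions

Unequal means cost the factor $e^{-b^2/2}$ in Lemma 4.3. They also add mass to the envelope. The following lemma shows that for small $\varepsilon$ the added mass covers the cost.

***Lemma 4.5:*** Let $1<r\le1.116$. Let $f_0$ be the $N(0,\Sigma_0)$ density and $f_1$ the $N(\mu,\Sigma)$ density. Suppose that $v'\Sigma_0v=1$, that $1\le v'\Sigma v\le r^2$, and that $\int\max(f_0,f_1)\le20/19$. With $b^2=\mu'\Sigma^{-1}\mu$,

$$\int_{|v'x|\le T}(f_1-f_0)_+\ge\alpha b^2/2 .$$

*Proof of Theorem 4.2 for $\varepsilon\le1/20$:* We have $m(1.116)>1.0529>20/19$, so $r(\varepsilon)<1.116$. Suppose the conclusion fails. By Lemma 4.1 there is then an $r$-tight family with

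$$r(\varepsilon)<r\le1.116,\qquad M\le1/(1-\varepsilon)<m(r).$$

Let $\bar x=M^{-1}\int xf$, and put

$$G=\int(x-\bar x)(x-\bar x)'f(x)\,dx-(T^2M+J)I .$$

By Lemma 4.2, $u'Gu>0$ on $W^+$.

Fix $v\in W^-$, and choose $k$ with $v'\Sigma_kv=1$. Since $G$ is translation invariant, we may assume $\mu_k=0$. Let $b^2=\max_i\mu_i'\Sigma_i^{-1}\mu_i$, and let $g$ be the marginal density of $z=v'x$ under $f$.

Apply Lemma 4.5 to $f_k$ and to a density attaining $b$. This gives $\int_{|z|\le T}g\ge\beta+\alpha b^2/2$. Since $M<\alpha+\beta$,

$$\int_{|z|>T}g\le\alpha e^{-b^2/2}. \tag{4.3}$$

Define $R(\tau)=e^{b^2/2}\,\bar g(z)/\phi_r(z)$ at $z=\sqrt{T^2+\tau}$. We check the hypotheses of Lemma 4.4.

- The growth condition holds because $g$ is bounded by a finite sum of normal densities with variances at most $r^2$.
- If $z_1^2+z_2^2=z^2+T^2$, then $\phi_r(z_1)\phi_r(z_2)=\phi_r(z)\phi_r(T)$. So Lemma 4.3 gives $R(\tau_1+\tau_2)\le R(\tau_1)R(\tau_2)$.
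- Inequality (4.3) says that $\int Rw\le\int w$.

It follows that

$$\int(z^2-T^2)_+\,g\le\int(z^2-T^2)_+\,\phi_r .$$

Also $g\ge\phi$, and so $\int(z^2-T^2)g\le J$. The second moment is least about the mean, so $v'Gv\le0$. This contradicts tightness. □

### 4.5 Contamination Near the Breakdown Point

Let $d(\Sigma,\tilde\Sigma)=\frac12\max_{u\ne0}|\log(u'\Sigma u/u'\tilde\Sigma u)|$, which is an affine invariant metric. Projection on a maximizing direction shows that two normal densities, whatever their means, have an envelope of mass at least $m(e^{d})$.

***Lemma 4.6:*** There are absolute constants $c,\delta_0>0$ with the following property. Let $f_0$ and $f_1$ be normal densities in dimension at most three, with covariances $\Sigma_0$ and $\Sigma_1$. If $\int\min(f_0,f_1)\ge1/4$ and $\int_Af_1\le\delta_0$, then

$$\int_{A^c}(f_0-f_1)_+\ge c\,d(\Sigma_0,\Sigma_1).$$

*Proof of Theorem 4.2 for $\varepsilon\ge\varepsilon_1$:* Write $r=r(\varepsilon)$. Choose $\varepsilon_1$ so that for $\varepsilon\ge\varepsilon_1$ we have $2-m(\sqrt r)\le\min(\delta_0,1/2)$, and $dm/d\rho\le c/2$ at all ratios beyond $\sqrt r$.

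Number the family so that $d(\Sigma_1,\Sigma_2)=\log r_0$ is its diameter. Then $r_0\le r$. If $r_0\le\sqrt r$, take $S=\Sigma_1/r$. Otherwise put $\Delta=m(r)-m(r_0)$, so that

$$\Delta\le1/2,\qquad\Delta\le(c/2)\log(r/r_0).$$

Fix $i$. Project onto the span of three directions which attain the pairwise distances among $\Sigma_1$, $\Sigma_2$ and $\Sigma_i$. These distances are preserved. The projected densities satisfy $\int\max(f_1,f_2)\ge m(r_0)$, and hence

$$\int\{f_i-\max(f_1,f_2)\}_+\le\Delta,\qquad\int\min(f_1,f_2)\le\delta_0 .$$

By the first inequality, $\int\min(f_i,f_j)\ge1/4$ for $j=1$ or $j=2$, say for $j=1$. By the second, the set $A=\{f_2>f_1\}$ has $\int_Af_1\le\delta_0$. Lemma 4.6 gives

$$d(\Sigma_i,\Sigma_1)\le\Delta/c\le\tfrac12\log(r/r_0).$$

Let $S_0$ be the geometric mean of $\Sigma_1$ and $\Sigma_2$. Simultaneous diagonalization shows that it lies at distance $\frac12\log r_0$ from each. Thus $d(\Sigma_i,S_0)\le\frac12\log r$ for every $i$, and we take $S=S_0/r$. □

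***REMARK 4.2:*** For every $\varepsilon<1/2$, choosing any element of $K(F)$ gives $s^+/s^-\le r(\varepsilon)^2$. A further bound is available for $\varepsilon<1/3$. Put $b_\varepsilon=\Phi^{-1}(1/2+\varepsilon/(1-\varepsilon))$. The first step in the proof of Lemma 4.5 shows that $b\le b_\varepsilon$. So (4.3) holds without that lemma for any $r>1$ such that

$$\beta+\alpha e^{-b_\varepsilon^2/2}\ge1/(1-\varepsilon).$$

The proof in Section 4.4 then shows that $s^+/s^-\le r$ is attainable. At $\varepsilon=.1$, the min-max value of $\log(s^+/s^-)$ thus lies between $.230$ and $.265$ in every dimension. Whether it equals $\log r(\varepsilon)$ for $1/20<\varepsilon<\varepsilon_1$ remains open when $p\ge2$.

## 5. FINITE SAMPLE SIZES

The set $K(F)$ is empty at an empirical distribution $F_n$. The bound of Theorem 4.1 is nevertheless attained in the limit by statistics, constructed in the manner of Yatracos (1985). Fix $p$, and assume (4.1) with $\varepsilon\ne1/20$.

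Put $k=p(p+1)/2$ and $\delta_n=n^{-1/2}\log n$. Let $\mathcal A$ be the class of intersections of at most $k$ sets, each defined by a strict or weak quadratic inequality. Let $K_n$ consist of the normal laws $P$ such that

$$(1-\varepsilon)P(A)\le F_n(A)+\delta_n\qquad\text{for all }A\in\mathcal A.$$

The class $\mathcal A$ has finite Vapnik–Chervonenkis dimension. So the nominal law lies in $K_n$ with probability tending to one, uniformly in $\mu$, $\Sigma$ and $H$.

Given $k+1$ members of $K_n$, partition $\mathbb R^p$ according to which density is largest. The cells belong to $\mathcal A$, so

$$M\le\frac{1+(k+1)\delta_n}{1-\varepsilon}=:\frac1{1-\eta_n}.$$

For large $n$, $\eta_n$ satisfies (4.1). Theorem 4.2 and Helly's theorem then give a matrix $S_n$ within distance $\frac12\log r(\eta_n)$ of every covariance matrix in $K_n$. With probability tending uniformly to one,

$$d(S_n,\Sigma)\le\tfrac12\log r(\varepsilon)+O(n^{-1/2}\log n).$$

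No claim of computational efficiency is made.

## 6. PROOFS OF AUXILIARY RESULTS

### Proof of Lemma 4.1

The least ratio $r_1$ is attained, by compactness. A linear change of coordinates makes $S=I$.

Suppose that some $G$ violates $r_1$-tightness. The sets $W^\pm$ are compact. After subtracting a small multiple of $I$, we may assume that $u'Gu>0$ on $W^+$ and $v'Gv<0$ on $W^-$. These signs persist on neighborhoods of $W^\pm$ in the unit sphere. Outside those neighborhoods, the corresponding inequalities in $I\le\Sigma_i\le r_1^2I$ are uniformly strict. Hence for small $\delta>0$,

$$I+\delta G<\Sigma_i<r_1^2(I+\delta G)\qquad\text{for all }i,$$

which contradicts the minimality of $r_1$. So the family is $r_1$-tight.

Now convolve each density with $N(0,\delta I)$, where $\delta\ge0$, and rescale by $(1+\delta)^{-1/2}$. This does not increase $M$, and it leaves $W^\pm$ unchanged. It replaces $r_1^2$ by $(r_1^2+\delta)/(1+\delta)$, which takes every value in $(1,r_1^2]$. □

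### Proof of Lemma 4.5

Assume $b>0$, and put $\xi=\mu'\Sigma^{-1}x/b$. The half-space $\{\xi>0\}$ has probability $\Phi(b)$ under $f_1$ and $1/2$ under $f_0$. Thus $\Phi(b)-1/2\le\int\max(f_0,f_1)-1\le1/19$, and $b\le.133$. From $r\le1.116$ and (3.1),

$$\rho\le.11,\qquad t\ge.943,\qquad\alpha\le.346,\qquad T\le1.057,\qquad T\phi(T)\ge.241 .$$

Let $z=v'x$ and $\sigma^2=v'\Sigma v$, and let $\mathrm E$ denote expectation under $N(0,\Sigma)$. The likelihood ratio of $f_1$ to this law is $e^{b\xi-b^2/2}$. Put

$$A=\{\xi>0,\ T(1-2b)\le|z|\le T\}.$$

By the symmetry of the two centered laws,

$$\int_A(f_1-f_0)=\int_{T(1-2b)}^T\Big\{\phi_\sigma(z)\,e^{-b^2/2}\,\mathrm E\big[e^{b|\xi|}\mid z\big]-\phi(z)\Big\}\,dz. \tag{6.1}$$

Write $z=T(1-y)$, with $0\le y\le2b$. By (3.2) and the identity $(1-r^{-2})T^2=2\rho$,

$$\phi_\sigma(z)/\phi(z)\ge\exp\{-(1-\sigma^{-2})(T^2-z^2)/2\}\ge e^{-2\rho y}.$$

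Given $z$, the variable $\xi$ is distributed as $\kappa_1z/\sigma+\kappa_2Z$, where $\kappa_1^2+\kappa_2^2=1$. The expectation of $|a+\kappa_2Z|$ is a concave function of $a^2$. By Jensen's inequality, it is not increased when $a$ is multiplied by an independent standard normal variable. Therefore

$$\mathrm E\big[\,|\xi|\mid z\big]\ge\sqrt{2/\pi}\,\big(\kappa_1^2z^2/\sigma^2+\kappa_2^2\big)^{1/2}\ge\sqrt{2/\pi}\;z/r\ge.752\,(1-y).$$

Apply Jensen's inequality to the conditional expectation in (6.1), and use $e^x-1\ge x$. The integrand is at least $\phi(z)$ times

$$.752\,b(1-y)-b^2/2-.22\,y\ \ge\ .685\,b-.321\,y .$$

The last expression is positive for $y\le2b$, and $\phi(z)\ge\phi(T)$. Hence (6.1) is at least

$$T\phi(T)\int_0^{2b}(.685\,b-.321\,y)\,dy\ge.241\times.728\,b^2\ge.175\,b^2\ge\alpha b^2/2.\qquad\square$$

### Proof of Lemma 4.6

By affine invariance, take $f_1$ to be standard normal, with parameter $\theta_1=(0,I)$. The parameters $\theta=(\mu,\Sigma)$ for which $\int\min(f_\theta,f_1)\ge1/4$ form a compact set $\Theta$ on which $\Sigma$ is nonsingular. On this set, $d(\Sigma,I)\le C|\theta-\theta_1|$.

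The map $\theta\mapsto f_\theta$ is one-to-one and continuously differentiable into $L^1$, and its derivative at $\theta_1$ is injective. The functions

$$(f_\theta-f_1)/|\theta-\theta_1|,\qquad\theta\in\Theta\setminus\{\theta_1\},$$

therefore have compact closure in $L^1$, and this closure does not contain zero. Each function $h$ in it integrates to zero, so $\int h_+\ge2c'$ for a fixed $c'>0$.

Since $f_1>0$, compactness in $L^1$ also gives $\delta_0>0$ such that $\int_A|h|\le c'$ for all these $h$ whenever $\int_Af_1\le\delta_0$. Take $c=c'/C$, and use the smallest constants over the three dimensions. □

## References

Adrover, J.G. (1998). "Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution." *Ann. Statist.* **26**, 2301–2320.

Adrover, J.G. and Ruiz, M. (2025). "Bias robustness of depth estimators in multivariate settings." arXiv:2505.07383.

Chen, M., Gao, C. and Ren, Z. (2018). "Robust covariance and scatter matrix estimation under Huber's contamination model." *Ann. Statist.* **46**, 1932–1960.

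Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A. and Stewart, A. (2018). "Robustly learning a Gaussian: getting optimal error, efficiently." *Proc. SODA*. arXiv:1704.03866.

Donoho, D.L. and Liu, R.C. (1988). "The 'automatic' robustness of minimum distance functionals." *Ann. Statist.* **16**, 552–586.

Fernique, X. (1970). "Intégrabilité des vecteurs gaussiens." *C. R. Acad. Sci. Paris Sér. A* **270**, 1698–1699.

He, X. and Simpson, D.G. (1993). "Lower bounds for contamination bias: globally minimax versus locally linear estimation." *Ann. Statist.* **21**, 314–337.

Huber, P.J. (1964). "Robust estimation of a location parameter." *Ann. Math. Statist.* **35**, 73–101.

John, F. (1948). "Extremum problems with inequalities as subsidiary conditions." In *Studies and Essays Presented to R. Courant*, 187–204. Interscience.

Martin, R.D. and Zamar, R.H. (1986). "Min-max bias robust M-estimates of scale." Technical Report 72, Dept. of Statistics, University of Washington.

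Martin, R.D. and Zamar, R.H. (1989). "Asymptotically min-max bias robust M-estimates of scale for positive random variables." *J. Amer. Statist. Assoc.* **84**, 494–501.

Martin, R.D. and Zamar, R.H. (1993). "Bias robust estimation of scale." *Ann. Statist.* **21**, 991–1017.

Rychlik, T. and Zieliński, R. (1987). "An asymptotically most bias-robust invariant estimator of location." In *Stability Problems for Stochastic Models*. Lecture Notes in Mathematics 1233. Springer.

Topkis, D.M. (1978). "Minimizing a submodular function on a lattice." *Operations Research* **26**, 305–321.

Yatracos, Y.G. (1985). "Rates of convergence of minimum distance estimators and Kolmogorov's entropy." *Ann. Statist.* **13**, 768–774.
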